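# Identifying a Convex Burst of Positives on a Grid with Nonadaptive Semiquantitative Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a burst of known length on a line, the saving offered by semiquantitative group testing is governed by the largest threshold $\eta_s$, and it is linear in $\eta_s$. We ask what a threshold saves when the subjects form a grid $[n]^d$ of fixed dimension $d\ge2$, and the positives form a convex lattice set of known size $\ell$ and diameter $O(\ell^{1/d})$. For $s$ equidistant thresholds with $\eta_s\le \ell^{2/(d+1)-\varepsilon}$, large $\ell$ and $n\ge2\ell^{1/d}$, we show that the minimum number of nonadaptive tests is
$$\Theta\Big(\frac{\ell}{s+\eta_s^{2/(d+1)}}+\log_{s+1}n\Big).$$
In this range, a single threshold $\eta$ in the plane thus divides the first term by $\eta^{2/3}$, and fine quantization can save polynomially more. The loss is caused by the unknown shape and not by curvature. For discs of large known radius $r$, with $\eta_s\le r/\log r$ and $n\ge3r$, an identity of Archimedes restores the linear saving, and $\Theta(r/\eta_s+\log_{s+1}n)$ tests are necessary and sufficient.

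## I. Introduction

In group testing (GT), one identifies the positive members of a population by testing pools of subjects [1], [2]. A scheme is *nonadaptive* if all pools are chosen before any outcome is seen. Colbourn [3] showed that if the subjects are ordered and the positives form one burst of length at most $\ell$, then on the order of $\ell+\log n$ nonadaptive tests are needed and suffice. Refinements appear in [4], [5].

Some assays report more than the presence of a positive. Threshold GT [6] compares the number of positives in a pool with one threshold, and semiquantitative GT (SQGT) [7] compares it with thresholds $\eta_1<\dots<\eta_s$. Li, Gabrys, Sima, Shomorony and Milenkovic [8] studied SQGT for a burst of known length $\ell$. For suitable parameters with $\ell=\Omega(\eta_s\log\eta_s)$, they gave a scheme with about $\ell/(2\eta_s)+\log_{s+1}n$ tests, which is optimal within a factor of two. The first term depends only on the largest threshold. It is achieved by pools whose count stays at $\eta_s-1$ or $\eta_s$ wherever the burst lies.

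Subjects are often arranged in a plane or in space, like plants in a field. A burst on a line is a convex set with a known number of points, and this description makes sense in every dimension. A convex set can, however, change its shape while keeping its size. We ask how much of the factor $\eta_s$ survives.

We know of no earlier bounds for this problem. Structured sets of positives have been studied for general set systems [9] and for clusters in graphs [10]. In geometric GT [11], the geometric constraint is on the pools rather than on the positives. Discrete tomography recovers planar convex lattice sets from exact counts along lines [12], without quantization.

We prove two results.

1. For convex bursts of size $\ell$ and diameter $O(\ell^{1/d})$, with $\eta_s\le\ell^{2/(d+1)-\varepsilon}$, we give lower and upper bounds for arbitrary thresholds. They match up to a constant factor when the thresholds are equidistant or bounded in number (Theorems 1 and 4).
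2. For discs of known radius $r$ and arbitrary thresholds with $\eta_s\le r/\log r$, we determine the order of the minimum number of tests (Theorems 1 and 5).

The first result departs from the conclusion of [8] that fine quantization matters little. With $\eta_s$ held fixed, the term that depends on $\ell$ has constant order until $s$ reaches $\eta_s^{2/(d+1)}$, and then it falls like $1/s$. Its exponent comes from discrepancy theory. Schmidt [13] showed, by cutting caps off a ball, that every $N$-point set in the unit cube has discrepancy $\Omega(N^{(d-1)/(d+1)})$ on some convex set. This is tight up to logarithms [14], [15]. We borrow the caps, but our lower bound must defeat all pools with a single pair of bursts of equal size.

Section II defines the problems. Section III proves the lower bounds, and Section IV gives the matching schemes.

## II. Problem Formulation

The subjects are the points of $[n]^d$, where $[n]=\{1,\dots,n\}$. We fix $d\ge2$, $\kappa\ge2$ and $\varepsilon>0$, and put
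$$\gamma=\frac{d-1}{d+1},\qquad 1-\gamma=\frac2{d+1}.$$
Implied constants depend only on $d,\kappa,\varepsilon$. The parameters $\ell$ and $r$ are always assumed to exceed a sufficiently large constant of this kind. We write $|x|$ for the Euclidean norm of a vector.

*Bursts:* A *convex burst* is a set $S\subseteq[n]^d$ of exactly $\ell$ points such that $S=\operatorname{conv}(S)\cap\mathbb Z^d$ and $S$ has diameter at most $\kappa\ell^{1/d}$ in the maximum norm. For $d=1$, this would be a burst of length $\ell$ as in [8]. A *disc* of integer radius $r$ is a set $S_c=\{x\in\mathbb Z^2:|x-c|\le r\}\subseteq[n]^2$ with $c\in\mathbb Z^2$.

*SQGT measurements:* Let $\underline\eta=(\eta_1,\dots,\eta_s)$ be integers with $0=\eta_0<\eta_1<\dots<\eta_s$. A test is a set $T$ of subjects. Its *count* on $S$ is $|T\cap S|$, and its *outcome* is the largest $i$ with $\eta_i\le|T\cap S|$. A test *separates* two bursts if its outcomes on them differ. We put
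$$\Delta=\max_i(\eta_i-\eta_{i-1}),$$
and let $\tau$ be the largest number of thresholds in a closed interval of length $\eta_s^\gamma$. The thresholds are *equidistant* if $\eta_i=i\Delta$ for all $i$. This includes a single threshold and the saturation model $(1,\dots,s)$.

**Definition 2.1.** $B_d(n,\ell,\underline\eta)$ and $D(n,r,\underline\eta)$ denote the problems of identifying a convex burst and a disc, respectively. We write $m^*_{B_d}$ and $m^*_D$ for the smallest number of tests that together separate all pairs of distinct bursts.

Our assumptions for the two problems are, respectively,
$$\eta_s\le\ell^{2/(d+1)-\varepsilon},\qquad n\ge2\ell^{1/d},\tag{1}$$
$$\eta_s\le r/\log r,\qquad n\ge3r.\tag{2}$$
Since $4/(d+1)^2<1/d$, assumption (1) implies
$$\ell^{1/d}/\eta_s^{2/(d+1)}\to\infty\quad\text{uniformly as }\ell\to\infty.\tag{3}$$

**Fact 2.1.** The convex hull of a convex burst contains a ball of radius $\Omega(\ell^{1/d})$.

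Indeed, a slab of width $\omega$ contains at most $(\sqrt d\,\omega+1)(\kappa\ell^{1/d}+1)^{d-1}$ points of the burst. The hull therefore has width $\Omega(\ell^{1/d})$ in every direction, and John's ellipsoid theorem gives the ball.

**Fact 2.2** (Andrews [16]). A lattice polytope in $\mathbb R^d$ of volume $V>0$ has $O(V^\gamma)$ vertices.

## III. Lower Bounds

**Theorem 1.** Under (1) and (2), respectively,
$$m^*_{B_d}=\Omega\Big(\frac{\ell}{\tau\,\eta_s^{2/(d+1)}}+\log_{s+1}n\Big),\qquad m^*_D=\Omega\Big(\frac r{\eta_s}+\log_{s+1}n\Big).$$

Each problem has at least $n$ bursts. For the first, translate the lexicographically first $\ell$ points of a cube of side $\lceil\ell^{1/d}\rceil$. Since a test has $s+1$ outcomes, this gives the logarithmic terms. We prove the other two terms in turn.

### A. Convex bursts

We first reduce the geometry to a system of *chains*, that is, ordered lists of points.

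**Lemma 3.1.** There are integers $M=\Theta(\eta_s^\gamma)$, $P=\Theta(\eta_s^{1-\gamma})$ and $k=\Theta(\ell/\eta_s)$, with $M\ge16$ and $4\mid k$, and disjoint chains $U_{p,j},V_{p,j}$ ($p\in[P]$, $j\in[M]$) of $k$ points each, with the following property. For all $p,p'\in[P]$ and every integer $0\le\sigma\le2Mk$, there is a set $F$ of $\ell-\sigma$ points such that:

1. $F$ contains every $U_{h,j}$ with $h<p$ and every $V_{h,j}$ with $h<p'$.
2. $F$ is disjoint from the $2M$ chains $U_{p,j},V_{p',j}$.
3. Adding to $F$ initial segments of these $2M$ chains, of total length $\sigma$, always gives a convex burst.

*Proof.* Put
$$L=\lceil\ell^{1/d}\rceil,\quad J=16\lceil\eta_s^{1/(d+1)}\rceil,\quad M=J^{d-1},\quad P=J^2,\quad a=\frac L{2J},\quad b=\frac L{400dJ^2}.$$
By (3), both $a$ and $b$ are large. Write points as $(u,z)\in\mathbb R^{d-1}\times\mathbb R$, and let $\psi(u)=|u|^2/(25dL)$. Then $\psi(u)=b$ when $|u|=a/2$, and $\psi\le L/20$ on $Y=[0,3L/2]\times[0,L]^{d-2}$. Define the convex bodies
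$$K_{p,p'}=\{(u,z):u\in Y,\ -L/2-p'b+\psi(u)\le z\le L/2+pb-\psi(u)\}.$$
After one common integer translation, all their lattice points lie in $[n]^d$. Their diameters in the maximum norm are at most $3L/2\le\kappa\ell^{1/d}$.

Let $c_1,\dots,c_M$ be the centers of the cubes of side $a$ that tile $[0,L/2]^{d-1}$. The *cap* $(p,j)$ is the set
$$L/2+(p-1)b+\psi(u-c_j)<z+\psi(u)\le L/2+pb.$$
Its points satisfy $|u-c_j|<a/2$, so all caps are disjoint. Each contains $\Omega(a^{d-1}b)=\Omega(\ell/\eta_s)$ lattice points. Moreover, the cap is the part of $K_{p,p'}$ on which the affine function $z+\psi(u)-\psi(u-c_j)$ exceeds $L/2+(p-1)b$.

Order $\mathbb R^d$ by this affine function, breaking ties lexicographically. Let $U_{p,j}$ consist of the last $k$ lattice points of the cap, in increasing order, where $k=\Theta(\ell/\eta_s)$ is a multiple of $4$. Initial segments of this order on $\mathbb R^d$ are convex. Hence deleting a final segment of $U_{p,j}$ from $K_{p,p'}\cap\mathbb Z^d$ amounts to intersecting with a convex set. Let $V_{p,j}$ be the mirror image of $U_{p,j}$ in the hyperplane $z=0$.

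Remove the chains $U_{p,j},V_{p',j}$ ($j\in[M]$) from $K_{p,p'}\cap\mathbb Z^d$. More than $\ell$ points remain, because all points with $u\in Y$ and $|z|\le0.45L$ do. Let $F$ consist of the lexicographically first $\ell-\sigma$ of them.

Fewer than $0.6\ell$ lattice points of $K_{p,p'}$ have $u_1\le L/2$, and $\sigma\le2Mk\le2(b+1)(L/2+1)^{d-1}<0.1\ell$. Thus the lexicographic cut lies beyond all caps. Properties 1 and 2 follow. Each set in property 3 is the intersection of $\mathbb Z^d$ with a convex subset of $K_{p,p'}$, and it has $\ell$ points. ∎

Now take $m\le c\,\ell/(\tau\eta_s^{1-\gamma})$ tests, where $c>0$ is a small constant. We find a set $R$ and distinct points $x,y\notin R$ such that $R\cup\{x\}$ and $R\cup\{y\}$ are convex bursts that no test separates. Call a count *critical* if adding $1$ to it gives a threshold. Let $\tau'=O(\tau)$ be the largest number of thresholds in a closed interval of length $M$.

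**Step 1: A starting set that is too small.** Write $U_{p,j}(i)$ for the $i$th point of a chain. Order all points of the $U$-chains lexicographically by $(p,i,j)$. Choose independently and uniformly
$$p,p'\in[P],\qquad i\in[k/4],\qquad j\in[M-1],\qquad i'\in[k],$$
and put $x=U_{p,j}(i)$ and $y=U_{p,j+1}(i)$. There are $\Theta(\ell)$ choices of $(p,i,j)$.

Take $F$ from Lemma 3.1 with $\sigma=M(i'-1)+Mk/2$. Let $R_0$ consist of $F$, all $U$-points preceding $x$, and the first $i'-1$ points of each chain $V_{p',h}$. Then
$$Mk/4<\ell-|R_0|\le Mk/2.\tag{4}$$
Call the $M$ points $V_{p',h}(i')$, $h\in[M]$, *spare*.

A test is *active* if it contains exactly one of $x,y$ and its count on $R_0$ is below $\eta_s$. If $R\supseteq R_0$ avoids $x$ and $y$, then only an active test with a critical count on $R$ can separate $R\cup\{x\}$ from $R\cup\{y\}$. We claim that some choice of $p,p',i,j,i'$ satisfies:

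- **(A)** There are at most $M/(8\tau')$ active tests.
- **(B)** No active test has a critical count on $R_0$.
- **(C)** At least $M/2$ spare points lie in no active test.

For (A), an active test has $x$ or $y$ among its first $\eta_s$ $U$-points. The expected number of tests with this latter property is $O(m\eta_s/\ell)=O(cM/\tau)$.

For (B), fix a test $T$ and the pair $(p',i')$. Let $n_p$ be the number of the first $\eta_s$ $U$-points of $T$ that lie in $\bigcup_hU_{p,h}$. Suppose that $T$ is active and that its point in $\{x,y\}$ is its $t$th point in this union. Then $t\le n_p$, and $|T\cap R_0|-t$ does not depend on $(i,j)$. At most $\tau(1+n_p/\eta_s^\gamma)$ values of $t$ give a critical count, and each arises from at most two pairs $(i,j)$.

Since $\sum_pn_p\le\eta_s$, the test violates (B) for at most $2\tau(P+\eta_s^{1-\gamma})$ triples $(p,i,j)$. Thus (B) fails with probability $O(m\tau\eta_s^{1-\gamma}/\ell)=O(c)$.

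For (C), fix $(p,i,j)$ and a test $T$ that has $x$ or $y$ among its first $\eta_s$ $U$-points. The possible sets of spare points form $Pk=\Theta(\ell/M)$ disjoint layers, ordered by $(p',i')$, and $R_0$ contains all layers before the chosen one. The layers for which $T$ is active therefore contain fewer than $\eta_s+M$ points of $T$ in total. Hence the expected number of spare points lying in active tests is
$$O\Big(\frac{cM}{\tau}\cdot\frac{(\eta_s+M)M}{\ell}\Big)=O(cM),$$
because $\eta_s^{1+\gamma}\le\ell$. For small $c$, Markov's inequality proves the claim. Fix such a choice.

**Step 2: Assigning chains to tests.** Call the chains $U_{p,h}$ with $h\ne j,j+1$ *open*. For a set $\mathcal I$ of active tests, let $\Gamma(\mathcal I)$ be the set of open chains in which some test of $\mathcal I$ has a point outside $R_0$.

Choose $\mathcal I$ to maximize $\tau'|\mathcal I|-|\Gamma(\mathcal I)|$. Comparison with the empty set gives $|\Gamma(\mathcal I)|\le\tau'|\mathcal I|$. By maximality, every set $\mathcal J$ of active tests disjoint from $\mathcal I$ satisfies
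$$|\Gamma(\mathcal J)\setminus\Gamma(\mathcal I)|\ge\tau'|\mathcal J|.$$
By Hall's theorem, we can assign to each active test $T\notin\mathcal I$ its own $\tau'$ chains from $\Gamma(\{T\})\setminus\Gamma(\mathcal I)$. If $t$ chains are assigned in all, then (A) gives $t+|\Gamma(\mathcal I)|\le M/8$.

In each assigned chain, choose a point outside $R_0$ that belongs to the test owning the chain. Call these points $z_1,\dots,z_t$. Add to $R_0$ all points that precede them in their chains. This adds at most $Mk/8$ points, so by (4) the set has at most $\ell-1-t$ points.

At least $3M/4$ open chains are neither assigned nor in $\Gamma(\mathcal I)$. Together they have at least $(3M/4)(3k/4)>Mk/2$ unused points. Extend their initial segments until we reach a set $R_1$ of exactly $\ell-1-t$ points. The tests in $\mathcal I$ have the same counts on $R_1$ as on $R_0$, and they contain no $z_h$.

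**Step 3: Avoiding all critical counts.** For each active $T\notin\mathcal I$, choose a set $Z_T$ of exactly $\tau'$ integers that includes all critical counts between $|T\cap R_1|$ and $|T\cap R_1|+t$. Consider the polynomial
$$\prod_{T\text{ active},\,T\notin\mathcal I}\ \prod_{\theta\in Z_T}\Big(|T\cap R_1|-\theta+\sum_{h:\,z_h\in T}\xi_h\Big).$$
It has degree $t$. The coefficient of $\xi_1\cdots\xi_t$ is the permanent of a zero-one matrix, and the assignment of Step 2 shows that this permanent is positive. Up to sign, the same coefficient is the alternating sum of the polynomial over $\{0,1\}^t$. Hence the polynomial is nonzero at some $\xi\in\{0,1\}^t$. This is the argument of the permanent lemma; see [17].

Add to $R_1$ the points $z_h$ with $\xi_h=1$. By (C), we can then add $t-\sum_h\xi_h$ spare points that lie in no active test. The resulting set $R$ has $\ell-1$ points, and no active test has a critical count on it. By Lemma 3.1, both $R\cup\{x\}$ and $R\cup\{y\}$ are convex bursts. No test separates them. ∎

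### B. Discs

Let $\lambda=\lfloor r/100\rfloor$, and let $e_1,e_2$ be the coordinate vectors. Take a $\lambda\times\lambda$ square $C$ of centers such that $S_c$ and $S_{c+e_1}$ lie in the grid for all $c\in C$. Partition $\mathbb Z^2$ into $\lambda\times\lambda$ squares $Q$. For a test $T$ and any $c\in\mathbb Z^2$, put
$$f_Q(c)=\min(\eta_s,|T\cap Q\cap S_c|).$$
If $T$ separates $S_c$ from $S_{c+e_1}$, then $f_Q(c)\ne f_Q(c+e_1)$ for some $Q$. Only $O(1)$ squares $Q$ can occur for $c\in C$.

For each such $Q$, all vectors $x-c$ with $x\in Q$, $c\in C$ lie within $r/10$ of one vector of length $r$. So $|x-c|\le1.1r$, and a single $e\in\{\pm e_1,\pm e_2\}$ satisfies $\langle x-c,e\rangle\ge0.6r$ for all of them. Expanding squares gives
$$|x-c-4e|\le|x-c'|\le|x-c+4e|\qquad\text{for }c'\in\{c,c+e_1\}.$$
Therefore $|f_Q(c+e_1)-f_Q(c)|\le f_Q(c+4e)-f_Q(c-4e)$. Summed over $c\in C$, the right side telescopes to at most $8\eta_s\lambda$. Each test thus separates $O(\eta_s\lambda)$ of the $\lambda^2$ pairs, which completes the proof of Theorem 1. ∎

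## IV. Main Results

Both schemes follow the sketch-and-refine plan of [8]. The sketch finds a region of known positives. The refinement uses pools whose counts vary little from one burst to another, and it adds known positives to bring these counts up to a threshold.

### A. The $B_d(n,\ell,\underline\eta)$ model

Given an integer $\lambda$ with $\lambda^d\ge\eta_s$, the *tile* of index $w\in\mathbb Z^d$ is $\lambda w+\{0,\dots,\lambda-1\}^d$. Mark $\eta_s$ points in each tile, and call a tile *full* if all its marked points are positive. A *core* is a cubical block of $7^d$ tiles.

For convex bursts we take $\lambda=\Theta(\ell^{1/d})$ small enough that every burst contains a cubical block of $9^d$ tiles, which Fact 2.1 allows. Our tests may include points outside $[n]^d$, since discarding those points changes no outcome.

**Theorem 2** (Sketch). If all bursts have diameter $O(\lambda)$, then $O(1+\log_{s+1}n)$ tests determine which tiles are full. Two convex bursts with the same full tiles contain a common core.

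**Theorem 3** (Refinement). Under (1), there are $O\big(\frac{\ell}{\eta_s}\min(\Delta,\eta_s^\gamma)\big)$ tests that separate every two distinct convex bursts containing a common core.

**Theorem 4.** Under (1),
$$m^*_{B_d}=O\Big(\frac\ell{\eta_s}\min\big(\Delta,\eta_s^{(d-1)/(d+1)}\big)+\log_{s+1}n\Big).$$
If, in addition, the thresholds are equidistant, then
$$m^*_{B_d}=\Theta\Big(\frac{\ell}{s+\eta_s^{2/(d+1)}}+\log_{s+1}n\Big).$$

The first statement follows by combining the tests of Theorems 2 and 3. For equidistant thresholds, $\Delta/\eta_s=1/s$ and $\tau\le1+\eta_s^\gamma/\Delta$. Hence $\tau\eta_s^{1-\gamma}\le\eta_s^{1-\gamma}+s$, and Theorem 1 gives the matching lower bound.

**Remark 4.1.** For arbitrary thresholds satisfying (1), the two bounds differ by a factor $O(\tau)$, and $\tau\le s$. So for any bounded number of thresholds, $m^*_{B_d}$ has order $\ell/\eta_s^{2/(d+1)}+\log n$. We do not determine the order for all irregular thresholds, for thresholds beyond (1), or for elongated bursts. The refinement is probabilistic, and we make no claim about decoding time.

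#### 1) Proof of Theorem 2

Choose an integer $\rho=O(1)$ such that the indices of any two tiles meeting one burst differ by at most $\rho$ in each coordinate. The *class* of a tile is its index modulo $2\rho+1$. There are $O(1)$ classes, and a burst meets at most one tile of each.

For each class, test the union of the marked sets of its tiles. The outcome is $s$ exactly when some tile of the class is full. Next, give the tiles meeting $[n]^d$ distinct addresses of $\lceil d\log_{s+1}n\rceil$ digits in base $s+1$. For each class and each digit position, form a test that takes $\eta_i$ marked points from every tile of the class whose digit is $i$. If the class has a full tile, these outcomes spell its address.

Suppose now that convex bursts $S,S'$ have the same full tiles. The burst $S$ contains a block of $9^d$ tiles, so $S'$ has a point in each of the $2^d$ corner tiles of that block. The convex hull of these points contains the central core. ∎

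#### 2) Proof of Theorem 3

Fix the core centered at the tile of index $0$. Every burst containing it lies in the *region* formed by the tiles with $\|w\|_\infty\le\rho$. It suffices to construct tests inside this region that separate these bursts. Indeed, we can repeat the tests with period $(2\rho+1)\lambda$ in each coordinate, and do this once for each class of the central tile.

For the rest of the proof, all bursts contain the fixed core. We begin with a standard padding argument.

**Lemma 4.1.** Suppose that $\eta_s$ known positives lie outside a pool $A$, and that the count of $A$ always lies in a known interval $I\subseteq[0,\eta_s]$ of length $W$. Then at most $\min(\Delta,W+1)$ tests determine this count.

*Proof.* Test $A$ together with $j$ known positives. Two counts $t<t'$ are separated by $j=\eta_i-t-1$, for any threshold $\eta_i>t$. Using the smallest such threshold, we need only $0\le j<\Delta$. Using $\eta_s$, we need at most $W+1$ values of $j$. ∎

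We now seek $O(\ell/\eta_s)$ pools whose counts determine the burst, although each count ranges over an interval of length only $O(\eta_s^\gamma)$. The pools are assembled from symmetric pairs of arithmetic progressions, in the spirit of antithetic sampling [18].

**Lemma 4.2.** Let $1\le J\le\eta_s^{1/(d+1)}$ be an integer. The part of the region outside the core can be partitioned into $O(J^{d-1})$ *prisms*. Each prism can be partitioned in two ways, indexed by $h\in\{0,1\}$, into the same number $q=\Theta(\ell/J^{d+1})$ of possibly empty *atoms*, so that:

1. For each burst $S$ and each $h$,
$$\sum_{\text{prisms}}\Big(\max_A|A\cap S|-\min_A|A\cap S|\Big)=O(J^{d-1}),$$
where $A$ ranges over the atoms of the prism.
2. For any bursts $S\ne S'$, there are a value of $h$ and a prism on whose atoms $|A\cap S|-|A\cap S'|$ is not constant.

*Proof.* Put $a=2\lceil\lambda/J\rceil$ and $b=\lceil\lambda/J^2\rceil$. By (3), $b$ is large. We treat each of the $O(1)$ tiles outside the core separately. Let $Q$ be the convex hull of such a tile, and let $w$ be its index.

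*Columns.* Let $v$ be the primitive integer vector in the direction of $2w+(1,\dots,1)$. No coordinate of $v$ is zero. If $x$ is within distance $2\lambda$ of $Q$ in the maximum norm, then $x-\lambda w-\frac\lambda2(1,\dots,1)$ lies in the hull of the core. So the line through $x$ in direction $v$ meets that hull.

Complete $v$ to a basis of $\mathbb Z^d$, and write $(u,z)$ for the new coordinates, with $z$ measured along $v$. This changes distances by bounded factors. Let $Y$ be the projection of $Q$ onto the $u$-coordinates. The points of the tile with a given $u\in\mathbb Z^{d-1}$ form a *column*.

For every $u$ in a neighborhood of $Y$ of radius $\Omega(\lambda)$, the line over $u$ meets $\operatorname{conv}(S)$ in a nonempty interval $[\alpha(u),\beta(u)]$. Here $\alpha$ is convex, $\beta$ is concave, and both are $O(\lambda)$ in absolute value. They are therefore $O(1)$-Lipschitz on $Y$. Extend them from $Y$ to a convex and a concave $O(1)$-Lipschitz function on $\mathbb R^{d-1}$.

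Since $v$ has no zero coordinate, $Q=\{\alpha_Q(u)\le z\le\beta_Q(u)\}$, where $\alpha_Q$ is a maximum and $\beta_Q$ a minimum of affine functions of bounded slope. Thus
$$g=\min(\beta,\beta_Q)-\max(\alpha,\alpha_Q)$$
is concave and $O(1)$-Lipschitz. For every $u$, the chord of $\operatorname{conv}(S)\cap Q$ over $u$ has $z$-length
$$\phi_S(u)=\max(g(u),0)=g(u)-\min(g(u),0).\tag{5}$$
This is a difference of two concave $O(1)$-Lipschitz functions.

*Atoms.* Partition $\mathbb Z^{d-1}$ into cubical cells of $a^{d-1}$ points. Each nonempty union of the columns over one cell is a prism, which gives $O(J^{d-1})$ prisms. Reflection in the center of a cell splits its points into pairs $(u,u^*)$, because $a$ is even. For each pair and each $\theta\in\mathbb Z_b$, form the atom consisting of the points of the tile in
$$\{(u,z):z\equiv\theta\}\ \cup\ \{(u^*,z):z\equiv\theta+h\},$$
with congruences modulo $b$. Each prism has $q=a^{d-1}b/2$ atoms.

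*Property 1.* The count of an atom is within $2$ of $(\phi_S(u)+\phi_S(u^*))/b$. Let $f$ be concave and $O(1)$-Lipschitz, and let $c$ be the center of the cell. The function $x\mapsto2f(c)-f(c+x)-f(c-x)$ is nonnegative and convex, so its maximum on a cube is attained at a vertex. Hence
$$0\le2f(c)-f(u)-f(u^*)\le\sum_{\nu\in\{\pm1\}^{d-1}}\Big(2f(c)-f\big(c+\tfrac a2\nu\big)-f\big(c-\tfrac a2\nu\big)\Big).$$

Fix $\nu$ and consider the cells centered on one line in direction $\nu$. Along this line the slopes of $f$ are bounded and nonincreasing, so the terms for these cells sum to $O(a)$. The cells of our prisms lie on $O(J^{d-2})$ such lines. Applying this to both functions in (5), we bound the sum in property 1 by
$$O(J^{d-1})+O(aJ^{d-2}/b)=O(J^{d-1}).$$

*Property 2.* Suppose that the difference of counts is constant on the atoms of each prism, for both values of $h$. Fix a pair $(u,u^*)$. Let $x_\theta$ and $y_\theta$ be the differences of counts on residue class $\theta$ of the two columns. Both $x_\theta+y_\theta$ and $x_\theta+y_{\theta+1}$ are constant in $\theta$, and summing over $\theta$ shows that the two constants agree. So $y_\theta$ is constant, and hence so is $x_\theta$.

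It follows that the difference $\delta(u)$ of the counts on a whole column is always divisible by $b$. Also $\delta=\phi_S-\phi_{S'}+O(1)$, so its values at neighboring points of $\mathbb Z^{d-1}$ differ by $O(1)$, which is less than $b$. Hence $\delta$ is constant. It vanishes outside $Y$, so it is zero.

The line of each nonempty column contains a point of the hull of the core. That point lies in both $\operatorname{conv}(S)$ and $\operatorname{conv}(S')$, but not in $Q$. The intersections of $S$ and $S'$ with the column are therefore nested. Having equal sizes, they coincide. This holds in every tile, so $S=S'$. ∎

For fixed $h$, a *transversal* is a pool consisting of one atom from each prism. On every burst, the average count of a transversal is the known number
$$\mu=(\ell-(7\lambda)^d)/q.$$
By property 1, the count of *every* transversal is within $O(J^{d-1})$ of $\mu$. In particular, it is at most $C_0J^{d+1}$ for some constant $C_0\ge1$.

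If $\eta_s<C_0$, apply Lemma 4.1 to each of the $O(\ell)$ points of the region outside the core. This proves Theorem 3 in that case. Otherwise take $J=\lfloor(\eta_s/C_0)^{1/(d+1)}\rfloor$. Then $q=\Theta(\ell/\eta_s)$, and Lemma 4.1 determines the count of any transversal with $O(\min(\Delta,\eta_s^\gamma))$ tests. The next lemma therefore completes the proof.

**Lemma 4.3.** There are $O(q)$ transversals whose counts distinguish all bursts.

*Proof.* We construct a family for each $h$. Take $S\ne S'$ satisfying property 2 for this $h$, and give each atom $A$ the value $|A\cap S|-|A\cap S'|$. The value of a transversal is the sum of the values of its atoms. We need a transversal of nonzero value.

In each prism, fix a most frequent value, and call the atoms with other values *exceptional*. Let $E\ge1$ be the number of exceptional atoms, and put $E_0=\ell^\gamma\ln\ell$. By (1), $q=\Omega(\ell^{\gamma+\varepsilon})$, so $8E_0/q\le\ell^{-\varepsilon/2}$.

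*Case $E\le E_0$.* We use the unique-neighbor property of random sparse graphs, as in [19]. In one *round*, order the atoms of each prism uniformly and independently. Form $q$ transversals, the $i$th of which takes the $i$th atom of every prism.

Fix any set of $E\le E_0$ atoms and reveal their positions one at a time. Each joins a transversal containing an earlier one with conditional probability at most $E/(q-E)\le2E/q$. If no transversal contains exactly one of them, this happens at least $E/2$ times. That event has probability at most
$$2^E(2E/q)^{E/2}\le\ell^{-\varepsilon E/4}.$$

There are at most $\ell^2$ atoms. Take $\lceil12/\varepsilon\rceil$ independent rounds. Since $\sum_{E\ge1}\ell^{2E}\ell^{-3E}<1$, the rounds can be chosen so that every nonempty set of at most $E_0$ atoms has exactly one member in some transversal.

Thus some transversal contains exactly one exceptional atom. Since $E<q$, another contains none. Their values differ, so one of the values is nonzero.

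*Case $E>E_0$.* Choose one uniform atom from each prism, independently. Let $p_j$ be the fraction of exceptional atoms in prism $j$, and put $p=E_0/q\le1/4$. Then $\sum_jp_j>p$. We claim that the value of the transversal is nonzero with probability at least $p/2$.

If some $p_j\ge p$, condition on all other prisms. No value in prism $j$ has probability above $1-p_j$, so the claim holds.

Otherwise, select a set of prisms with $p\le\sum p_j\le2p$ and condition on the rest. The selected prisms supply no exceptional atom with probability at least $1/2$, and exactly one with probability at least $p/2$. If the value is zero in the first event, it is nonzero throughout the second. This proves the claim.

A burst is determined by the vertices of its hull, and the region has $O(\ell)$ points. By Fact 2.2, there are only $\exp(O(E_0))$ pairs of bursts. For a given pair, $C_1q$ independent transversals all have value zero with probability at most $\exp(-C_1E_0/2)$. A union bound with a large constant $C_1$ finishes the proof. ∎

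### B. The $D(n,r,\underline\eta)$ model

The cost of each pool above is set by the range of its count. For discs, there are large pools whose counts have bounded range. They come from Proposition 11 of the *Book of Lemmas* attributed to Archimedes [20], which also underlies the pizza theorem: the squares of the four segments of two perpendicular chords sum to the square of the diameter.

**Theorem 5.** Under (2), $m^*_D=\Theta(r/\eta_s+\log_{s+1}n)$.

*Proof.* The lower bound is in Theorem 1. For the upper bound, use the sketch of Theorem 2 with $\lambda=\lfloor r/100\rfloor$.

Suppose that $S_c$ and $S_{c'}$ have the same full tiles, with $c\ne c'$. Let $\nu$ be the unit vector from $c'$ toward $c$. The tile at $c+(r-3\lambda)\nu$ lies in $S_c$, so it meets $S_{c'}$. This forces $|c-c'|\le5\lambda$. Both centers are therefore within $r/10$ of one point of $\lambda\mathbb Z^2$, which we take as the origin.

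It suffices to separate the discs centered within $r/10$ of the origin, using tests inside $[-2r,2r]^2$. As before, we then repeat these tests periodically, once for each of $O(1)$ classes of origins. All points within $r/2$ of the origin are known positives.

A disc with center $(a,b)$ extends along the four half-axes to the distances
$$X_{1,2}=\pm a+\lfloor\sqrt{r^2-b^2}\rfloor,\qquad X_{3,4}=\pm b+\lfloor\sqrt{r^2-a^2}\rfloor.$$
These lie in $(r/2,2r)$ and determine the center. Without the floors, their squares would sum to exactly $4r^2$. Hence
$$4r^2-O(r)\le\sum_iX_i^2\le4r^2.\tag{6}$$
If $\eta_s<8$, apply Lemma 4.1 to each of the $O(r)$ points of the half-axes at distances in $(r/2,2r]$. Assume from now on that $\eta_s\ge8$, and put $N_0=8r^2/\eta_s\ge8r$.

Given a modulus $N\ge N_0$ and phases $\theta_1,\dots,\theta_4\in[0,N)$, form a pool as follows. From half-axis $i$, take the point at distance $X\in(r/2,2r]$ whenever
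$$\lfloor(X^2+\theta_i)/N\rfloor>\lfloor((X-1)^2+\theta_i)/N\rfloor.$$
These floors differ by at most $1$. With $X_0=\lfloor r/2\rfloor$, the count of the pool is therefore
$$\sum_{i=1}^4\Big(\Big\lfloor\frac{X_i^2+\theta_i}N\Big\rfloor-\Big\lfloor\frac{X_0^2+\theta_i}N\Big\rfloor\Big).$$
By (6), this count lies in a known interval of length $O(1)$, and it is at most $4r^2/N+4\le\eta_s$. By Lemma 4.1, $O(1)$ tests determine it.

Use the moduli $N_t=2^tN_0$ for $0\le t\le\lceil\log_2\eta_s\rceil$. For each modulus and each $i$, set the other three phases to zero. Let $\theta_i$ range over the multiples of $r$ if $t=0$, and over the multiples of $N_t/4$ if $t\ge1$. This gives $O(r/\eta_s+\log\eta_s)$ pools, which is $O(r/\eta_s)$ by (2).

Two distinct discs have $X_i\ne X_i'$ for some $i$, and then $\delta=|X_i^2-X_i'^2|$ lies in $[r,4r^2]$. Take the least $t$ with $N_t\ge2\delta$. As $\theta_i$ runs around the circle of length $N_t$, the floors of $(X_i^2+\theta_i)/N_t$ and $(X_i'^2+\theta_i)/N_t$ differ on a half-open arc of length $\delta$. They agree on the complementary arc, which has length at least $\delta$.

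Consecutive phases are at most $\delta$ apart, so each arc contains one. The two corresponding pools differ only in $\theta_i$, and they give different values for the difference between the counts of the two discs. One of these values is nonzero, so the discs are separated. ∎
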